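# The Price of Tail Containment in Decentralized Contingency MPC: Stored Plans versus Backup Feedback Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe-set contingency MPC asks two things of a state-dependent safe set. Some stopping maneuver must fit inside it (recoverability). In addition, every tail of the contingency plan must fit inside the set generated at the first state of that tail (tail containment). The first property does not imply the second. This paper determines how much recoverable safe sets must be enlarged to close the gap, for arbitrary nonlinear dynamics and constraints. For balls centered at the agent, inflating the margin by $3+2\sqrt2$ always suffices, and this factor is optimal in every dimension. For arbitrary centers, the optimal factor is $9$. The worst-case trade-off between inflation and contingency horizon is obtained exactly. If the contingency plans must instead come from a single state-feedback law, no dimension-free factor exists. The optimal factor for agent-centered balls is then at least $9$ and has order exactly $n^{3/2}$ in an $n$-dimensional position space.

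**Keywords:** Contingency MPC; Decentralized MPC; Nonlinear systems; Safe sets; Tail containment; Backup policies; Plug-and-play control

## 1 Introduction

An agent that does not communicate its plans can still be predictable if its current state determines a region that contains its emergency maneuver. Other agents must stay out of this region, so it should be small. It must also remain valid while the maneuver is executed and the state changes. This paper quantifies the conflict between these two requirements.

### 1.1 Literature overview

*Contingency MPC based on safe sets*

Contingency MPC optimizes a nominal plan together with a backup plan [4]. A communication-free version for linear agents appears in [5]. Studt and Schildbach [1] treat nonlinear agents using generated safe sets, a freeze-or-shift (*FoS*) update, and a tail-containment constraint. The same constraint underlies their limited-sensing scheme [2] and their predictive safety filter [3]. These works assume initial feasibility and prove that it is preserved. They do not ask whether a recoverable generator admits any tail-contained plan.

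*Fixed backup laws*

Backup control barrier functions [6] and feedback motion prediction [7] start from one feedback law and bound its trajectories. Tail containment is then automatic, since every tail is again a closed-loop trajectory. Here the loss from committing to one law is measured against a maneuver chosen separately for each state.

*Doubling and dimension theory*

The switching rule below adapts the doubling method of online optimization [8]. The constants $9$ and $3+2\sqrt2$ are known from linear search [9] and from the buyback problem [10]. Proving optimality through a linear recurrence that changes sign is also an idea from that literature. The present problem differs in that the planner knows the whole model.

The feedback construction uses the thickened faces of a cubical grid, a standard device in dimension theory [11]. The matching lower bound uses Lipschitz partitions of unity, another standard tool [12]. Related links between orders on metric spaces and dimension are studied in [13]. The estimate in Proposition 1 appears to be new.

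### 1.2 Contributions

The main results are:

- **C1** The optimal universal inflation factor that turns recoverability into tail containment, attained by an explicit switching rule.
- **C2** The exact worst-case relation between inflation, contingency horizon, and the range of safe-set sizes.
- **C3** Matching upper and lower bounds of order $n^{3/2}$ for backup feedback laws, and a strict separation from stored plans in every dimension.
- **C4** A sufficient condition for the initial feasibility assumed in [1], and a plug-and-play lower bound that holds for every controller.

## 2 Preliminaries and problem statement

### 2.1 Notation

The position space is $\mathbb R^n$, $n\ge1$, with Euclidean norm $\|\cdot\|$ and closed balls $\mathbb B(c,R)$. The nonnegative integers are denoted $\mathbb Z_+$. Two sets are *nested* if one contains the other. The singular values of a matrix $A$ are $\sigma_i(A)$. Tail containment concerns one agent at a time, so the agent index is omitted.

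### 2.2 Agent dynamics and contingency plans

The agent has body radius $r>0$, position $p=Cx$, and dynamics
$$x(t+1)=f(x(t),u(t)),\qquad x(t)\in\mathcal X,\quad u(t)\in\mathcal U. \tag{1}$$
Static obstacles are included in $\mathcal X$. No regularity is required of $f$, $\mathcal X$, or $\mathcal U$. A state $x\in\mathcal X$ is an *equilibrium* if $f(x,u)=x$ for some $u\in\mathcal U$.

A *plan* of length $H$ is a trajectory $x_0,\dots,x_H$ of (1) that ends in an equilibrium. Fix $N\ge1$, and let $\mathcal D$ be the set of states that have a plan of length at most $N$. Every state on such a plan also lies in $\mathcal D$.

A system is called *finite* if $\mathcal X=\mathcal D$ is a finite set and $\mathcal U=\{0,1\}$. Finite systems are specified below by their transitions. They take the form (1) with polynomial $f$ by writing each state as (position, label) $\in\mathbb R^{n+1}$ and interpolating.

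### 2.3 Local safe sets

As in [1], a generator assigns a ball $\Gamma(x)=\mathbb B(c(x),r+\rho(x))$ to each state. The number $\rho(x)$ is called the *margin*.

**Assumption 1 (Recoverability).** Every $x\in\mathcal D$ has a plan $\pi(x)$ of length at most $N$ whose positions lie in $\mathbb B(c(x),\rho(x))$.

**Assumption 2 (Range and offset).** There are $\rho_{\min}>0$, $\Lambda\ge1$, and $\beta\in[0,1]$ such that, for all $x\in\mathcal D$,
$$\rho_{\min}\le\rho(x)\le\Lambda\rho_{\min},\qquad \|c(x)-Cx\|\le\beta\rho(x).$$

Assumption 1 is the recoverability requirement of [1, 2], stated for the generator and with a uniform time bound. It already implies the offset bound with $\beta=1$. The generators simulated in [1–3] have $\beta=0$. Unless stated otherwise, lengths are normalized so that $\rho_{\min}=1$.

### 2.4 Tail containment

**Definition 1 ($\lambda$-contained plan).** A plan is *$\lambda$-contained* if
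$$\|Cx_l-c(x_k)\|\le\lambda\rho(x_k),\qquad 0\le k\le l\le H. \tag{2}$$

This is constraint (15m) of [1] for the inflated generator
$$\Gamma^\lambda(x):=\mathbb B\big(c(x),\,r+\lambda\rho(x)\big).$$
The problem is to find the least $\lambda$ for which Assumptions 1 and 2 guarantee a $\lambda$-contained plan from every state of $\mathcal D$.

**Remark 1 (Inflation is necessary).** Take $n=1$, $\beta=0$, and $\rho\equiv1$. A state at position $0$ must move to a state at position $1$. From there, the agent moves to an equilibrium at either $-1$ or $2$. The first state recovers through $-1$ and the second through $2$, so Assumption 1 holds. However, both plans from the first state violate (2) for every $\lambda<2$.

This conflict can arise whenever different states are certified by different maneuvers. It does not arise when $\rho$ bounds the trajectories of one fixed braking law.

## 3 Construction of tail-contained plans

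This section builds a plan by concatenating pieces of the maneuvers $\pi(\cdot)$. Never switching can violate the small safe sets met later. Switching at every step can drift out of the earlier ones. The rule therefore switches only when the margin crosses a threshold.

### 3.1 Thresholds

Let $\lambda\ge2+\beta$, and put $\mu:=\lambda-\beta\ge2$ and $b:=1+\beta$. Define
$$s_0=1,\qquad 2s_j=\mu s_{j-1}-b\sum_{i=1}^{j-1}s_i\quad(j\ge1). \tag{3}$$
For an integer $m\ge1$, set
$$\Lambda_m(\lambda):=\max\{s_j:\ 1\le j\le m,\ \ s_1,\dots,s_j>0\}. \tag{4}$$
Let $J$ be the first index attaining this maximum. Lemma 1 in the Appendix gives $s_0\le s_1\le\dots\le s_J$. If $\Lambda\le\Lambda_m(\lambda)$, each $x\in\mathcal D$ therefore has a *level*
$$\operatorname{lev}(x):=\min\{j\ge1:\rho(x)\le s_j\}\le J.$$

### 3.2 Switching rule

**Algorithm 1 (Plan construction from $x\in\mathcal D$)**

1. Set the anchor $y\leftarrow x$.
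2. Follow $\pi(y)$ until the first state $y'$ with $\operatorname{lev}(y')<\operatorname{lev}(y)$. If there is none, follow $\pi(y)$ to its end and stop.
3. Set $y\leftarrow y'$ and return to step 2.

### 3.3 Plug-and-play (*PnP*) operation

The protocol of [1] admits a new agent only after a common shift of all safe sets. To test whether inflation is needed independently of the MPC formulation, consider admission based on current states alone.

**Definition 2 (State-based admission).** Newcomers remain at rest. Their safe sets are balls of a fixed radius $R_{\mathrm{new}}$, concentric with their bodies. At any time $t$, finitely many newcomers may join, provided that their safe sets are disjoint from $\Gamma^\lambda(x(t))$ and from those of all other newcomers.

## 4 Backup feedback laws

Algorithm 1 must remember which maneuver it is following. The next definition removes this memory.

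**Definition 3 (Backup law).** A map $\kappa:\mathcal D\to\mathcal U$ is a *backup law* if every trajectory of $x\mapsto f(x,\kappa(x))$ stays in $\mathcal D$ and reaches a fixed point in finitely many steps. It is *$\lambda$-contained* if all these trajectories are.

Let $\lambda_{\mathrm{fb}}(n)$ be the infimum of all $\lambda$ such that every system satisfying Assumptions 1 and 2 with $\beta=0$, for any $N$ and $\Lambda$, has a $\lambda$-contained backup law.

**Remark 2 (One-step nesting).** One might replace the all-pairs constraint (2) by a one-step condition $G(x_{k+1})\subseteq G(x_k)$. Here the sets $G(x)$ may have any shape, subject to $Cx\in G(x)\subseteq\mathbb B(Cx,\lambda\rho(x))$. This has the same price as a backup law. If every state has such a nested plan in $\mathcal D$, the first input of a shortest one defines a $\lambda$-contained law, with a holding input at equilibria. Conversely, given such a law, the set of its future positions can serve as $G(x)$.

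## 5 System-theoretic analysis

Stored plans are treated first, followed by their closed-loop consequences and by feedback laws. All proofs are given in the Appendix.

**Theorem 1 (Inflation versus horizon).** *Fix $n\ge1$, $\beta\in[0,1]$, $\lambda\ge2+\beta$, $\Lambda\ge1$, and an integer $m\ge1$.*

*(i) If $\Lambda\le\Lambda_m(\lambda)$, then under Assumptions 1 and 2, Algorithm 1 returns a $\lambda$-contained plan of length at most $mN$ from every $x\in\mathcal D$.*

*(ii) If $\Lambda>\Lambda_m(\lambda)$, then for every sufficiently large $N$ there is a finite system satisfying Assumptions 1 and 2 in which some state has no such plan.*

**Theorem 2 (Optimal inflation factor).** *Fix $n\ge1$ and $\beta\in[0,1]$, and let*
$$\lambda^\star:=\beta+\big(\sqrt2+\sqrt{1+\beta}\big)^2,\qquad q:=1+\sqrt{(1+\beta)/2}.$$

*(i) One has $\Lambda_m(\lambda^\star)=(1+m(q-1))\,q^m$. Hence, under Assumptions 1 and 2, every $x\in\mathcal D$ has a $\lambda^\star$-contained plan of length at most $N\max\{1,\lceil\log_q\Lambda\rceil\}$.*

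*(ii) For every $\lambda<\lambda^\star$ there is a finite system satisfying Assumptions 1 and 2, for some $N$ and $\Lambda$, in which some state has no $\lambda$-contained plan of any length.*

In particular, $\lambda^\star=3+2\sqrt2$ for $\beta=0$, and $\lambda^\star=9$ for $\beta=1$.

**Corollary 1 (Initial feasibility).** *Under Assumptions 1 and 2, let an agent run the scheme of [1] with generator $\Gamma^{\lambda^\star}$ and contingency horizon $N_{\mathrm c}\ge mN$, where $\Lambda_m(\lambda^\star)\ge\Lambda$. Let $x(0)\in\mathcal D$, let the initial active safe set be $\Gamma^{\lambda^\star}(x(0))$, and let the initial contingency-cost bound be sufficiently large. Then all contingency constraints of the local problem (15) of [1] are feasible at $t=0$.*

Suppose also that contingency plans have nominal completions and that the initial safe sets are pairwise disjoint. Corollary 1 then supplies the initial-feasibility hypothesis of the recursive-feasibility and collision-avoidance theorems in [1].

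**Corollary 2 (Limit of state-based admission).** *Fix $r$, $R_{\mathrm{new}}$, and $\beta$, and let newcomers join as in Definition 2. If $\lambda\ge\lambda^\star$, an agent satisfying Assumptions 1 and 2 can come to rest from any state of $\mathcal D$ without hitting a newcomer. If $\lambda<\lambda^\star$, there are such an agent, an initial state, and a joining strategy that force a collision under every controller.*

The analysis of feedback laws rests on a purely geometric statement.

**Proposition 1 (Locally nested families).** *Let $\lambda>0$ and $\Omega:=\mathbb B(0,10(\lambda+1))$. Let $Z\subset\Omega$ be finite, with every point of $\Omega$ within distance $1/4$ of $Z$. Suppose that nonempty finite sets $E(z)\subseteq\mathbb B(z,\lambda)$, $z\in Z$, are given, and that $E(z)$ and $E(z')$ are nested whenever $\|z-z'\|\le2$. Then $\lambda\ge10^{-4}n^{3/2}$.*

**Theorem 3 (Price of a backup law).** *For every $n\ge1$,*
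$$\max\{9,\ 10^{-4}n^{3/2}\}\ \le\ \lambda_{\mathrm{fb}}(n)\ \le\ 48\,n^{3/2}.$$
*The lower bound $10^{-4}n^{3/2}$ already holds for finite systems with $\Lambda=2$.*

**Remark 3 (Interpretation of Theorem 3).** Since $9>3+2\sqrt2$, stored plans are strictly better in the worst case in every dimension. For $\Lambda=2$ and $\beta=0$, they need only $\lambda=4$ and no longer horizon, because $\Lambda_1(4)=2$. By Remark 2, the dimension-free guarantee depends on the all-pairs form of constraint (2).

## 6 Numerical illustration

The table evaluates (4) for $\beta=0$. Each entry is the largest margin ratio $\Lambda$ for which feasibility is guaranteed with inflation $\lambda$ and horizon $mN$.

| $\lambda$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $\sup_m$ |
|---|---|---|---|---|---|---|
| $4$ | 2 | 3 | 3.5 | 3.5 | 3.5 | 3.5 |
| $5$ | 2.5 | 5 | 8.75 | 13.75 | 19.375 | 23.75 |
| $3+2\sqrt2$ (entries rounded) | 2.91 | 7.04 | 15.5 | 32.5 | 65.8 | $\infty$ |
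| $8$ | 4 | 14 | 47 | 155.5 | 511.75 | $\infty$ |

For scale, the margins in the simulation model of [1] range from about $0.039\,\mathrm m$ to $1.59\,\mathrm m$, so $\Lambda\approx40$. Any recoverable generator with this range is covered by $(\lambda,m)=(3+2\sqrt2,5)$ or by $(8,3)$. With $\lambda=5$, no horizon suffices in the worst case.

## 7 Conclusions and outlook

Recoverability implies tail containment after inflation by a universal constant and a logarithmic extension of the horizon. The constant is optimal, and it is also the exact threshold for state-based admission. Replacing stored plans by one feedback law raises the price to order $n^{3/2}$.

These are worst-case statements, and the extremal systems are constructed rather than physical. The optimal factor for linear systems with convex constraints is not determined here. Neither are the exact values of $\lambda_{\mathrm{fb}}(2)$ and $\lambda_{\mathrm{fb}}(3)$.

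# Appendix

## A. Auxiliary lemmas

**Lemma 1 (Thresholds).** *Let $\lambda\ge2+\beta$. The ratios $\theta_j:=s_j/s_{j-1}$ start at $\theta_1\ge1$ and decrease strictly as long as the $s_j$ are positive. If $\lambda<\lambda^\star$, then $s_j\le0$ for some $j$.*

*Proof.* Subtracting consecutive instances of (3) gives
$$2s_{j+1}=(\mu+2-b)s_j-\mu s_{j-1},\qquad j\ge1. \tag{A.1}$$
Thus $\theta_{j+1}=\varphi(\theta_j)$, where $\varphi(\theta)=(\mu+2-b-\mu/\theta)/2$ is strictly increasing for $\theta>0$. Since $\theta_2=(\mu-b)/2<\mu/2=\theta_1$, the first claim follows by induction.

Suppose that all $s_j$ are positive. Then $\varphi(\theta_j)>0$ gives $\theta_j>\mu/(\mu+2-b)$, so $\theta_j$ converges to a positive fixed point $\theta$ of $\varphi$. Hence
$$\mu+2-b=2\theta+\mu/\theta\ge2\sqrt{2\mu},$$
that is, $(\sqrt\mu-\sqrt2)^2\ge b$. As $\mu\ge2$, this means $\lambda\ge\lambda^\star$. $\square$

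**Lemma 2 (Feedback forces nesting).** *Let $\mathcal F$ be a finite family of balls $B=\mathbb B(z_B,R_B)$ with $R_B>0$. There is a finite system satisfying Assumptions 1 and 2 with $\beta=0$, whose margins are among the numbers $R_B$ and $2R_B$, with the following property. If it has a $\lambda$-contained backup law, then there are sets $E(B)$ of centers such that*

*(a) $z_B\in E(B)\subseteq\mathbb B(z_B,\lambda R_B)$;*

*(b) $E(B)$ and $E(B')$ are nested whenever $B\cap B'\ne\emptyset$.*

*Proof.* Let $K=|\mathcal F|$. Sets $T_0(B)\subseteq\dots\subseteq T_{K^2}(B)$ of states with position $z_B$ and margin $R_B$ are built recursively. The set $T_0(B)$ consists of one equilibrium, fixed by both inputs. For all distinct intersecting $B,B'$ and all $y\in T_d(B)$, $y'\in T_d(B')$, add three states:

- a *junction* located in $B\cap B'$, with margin $2R_B$, whose two inputs lead to $y$ and $y'$;
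- two *entry* states, one in $T_{d+1}(B)$ and one in $T_{d+1}(B')$, whose only successor is this junction.

By induction, each state of $T_d(B)$ has a plan of length at most $2d$ inside $B$. The junction above also has a plan inside $B$, hence within $2R_B$ of its own position. Assumption 1 thus holds with $N=2K^2$.

Given a $\lambda$-contained law, let $E_d(B)$ be the set of final positions of its trajectories from $T_d(B)$. These sets satisfy (a), are nondecreasing in $d$, and have total size between $K$ and $K^2$. Hence there is $d<K^2$ with $E_{d+1}(B)=E_d(B)$ for all $B$. Set $E:=E_d$.

Suppose that (b) fails for $B,B'$. Choose $y\in T_d(B)$ whose final position is not in $E(B')$, and $y'\in T_d(B')$ whose final position is not in $E(B)$. At their junction the law selects one of them, say $y$. The entry state in $T_{d+1}(B')$ then has a final position outside $E(B')$. This contradicts $E_{d+1}(B')=E(B')$. $\square$

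For $y\in\mathbb R^n$, let $d_i(y)$ be the distance from $y_i$ to $(2n+2)\mathbb Z$. Let $\operatorname{rk}(y)$ be the largest $k\in\{0,\dots,n\}$ such that at least $k$ indices satisfy $d_i(y)\le k$.

**Lemma 3 (Bounded drift).** *If $\|y^{l+1}-y^l\|\le1$ and $\operatorname{rk}(y^{l+1})\ge\operatorname{rk}(y^l)$ for all $l$, then $\|y^l-y^0\|\le(3n+2)\sqrt n$ for all $l$.*

*Proof.* With $k=\operatorname{rk}(y)$, call index $i$ *locked* at $y$ if $d_i(y)\le k+1$. By maximality of $k$, at most $k$ indices are locked. At least $k$ indices satisfy $d_i(y)\le k$, so every locked index does. A locked index therefore remains locked after the next step.

The $n$-neighborhoods of distinct multiples of $2n+2$ are at least $2$ apart, so a locked coordinate stays within $n$ of one fixed multiple. An unlocked coordinate has $d_i>1$, so its next step cannot reach or cross a multiple. Each coordinate thus stays within $n$ of an interval of length $2n+2$ that contains its initial value. It moves by at most $3n+2$. $\square$

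## B. Proof of Theorem 1

**Part (i).** The levels of the anchors decrease strictly. The output is therefore a plan with at most $J\le m$ segments, each of length at most $N$. A segment whose anchor has level $i$ has diameter at most $2s_i$. It also stays within $(1+\beta)s_i=bs_i$ of its first position.

Fix $k$, take the last segment containing stage $k$, and let $j$ be the level of its anchor. Then $\operatorname{lev}(x_k)\ge j$, so $\rho(x_k)\ge s_{j-1}$. Later segments have distinct levels below $j$. By (3), for all $l\ge k$,
$$\|Cx_l-Cx_k\|\le2s_j+b\sum_{i=1}^{j-1}s_i=\mu s_{j-1}\le\mu\rho(x_k).$$
Adding $\|Cx_k-c(x_k)\|\le\beta\rho(x_k)$ gives (2).

**Part (ii): the system.** Write $\Lambda_m=\Lambda_m(\lambda)$. Choose $\gamma\in(0,1]$ such that
$$\gamma m\Lambda_m/\mu<\min\{1,\ \Lambda-\Lambda_m\}, \tag{B.1}$$
and let $W\ge1$ be an integer. All positions lie on a line, identified with $\mathbb R$.

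A state is a tuple $(z,R,M,\omega,k)$ with $\omega\in\{\pm1\}$ and $k\in\{0,\dots,W\}$. The current maneuver uses the interval $[z-R,z+R]$. The number $M$ records how far a $\lambda$-contained plan may overshoot this interval on side $\omega$. There are three kinds of states.

- **Waiting** ($k\ge1$). The position and the center are $z$, and the margin is $R$. Both inputs lower $k$ by one.
- **Terminal** ($k=0$, and $M<0$ or $R\le\mu/2$). The position and the center are $z+\omega R$, and the margin is $1$. Both inputs fix the state.
- **Decision** (all others). Let $\eta$ be the point of $[1,\Lambda]$ nearest to $(M+2R-\gamma)/\mu$. The position is $z+\omega R$, the center is $z':=z+\omega(R+\beta\eta)$, and the margin is $\eta$. The successors are
$$u=0:\ (z,\,R,\,\mu\eta-2R,\,-\omega,\,0),\qquad u=1:\ (z',\,\eta,\,M-b\eta,\,\omega,\,W).$$

Let $\mathcal X$ consist of the states reachable from $x_0=(0,\Lambda,(\lambda-1)\Lambda,+1,W)$.

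**Assumptions 1 and 2.** At a decision state, $u=1$ lowers $M$ by $b\eta\ge\gamma$. If $(M+2R-\gamma)/\mu\ge1$, then $u=0$ also lowers $M$ by at least $\gamma$. Otherwise $\eta=1$, and $u=0$ gives the new value $\mu-2R<0$.

Every trajectory therefore reaches a terminal state after at most $Q:=\lfloor(\lambda-1)\Lambda/\gamma\rfloor+1$ decisions, and $\mathcal X$ is finite. The terminal states are the only equilibria.

From a waiting state, $u\equiv0$ keeps the position in $[z-R,z+R]$. From a decision state, $u=1$ followed by $u\equiv0$ keeps it in $[z'-\eta,z'+\eta]$. Assumption 1 thus holds with $N=W+Q+1$. Assumption 2 holds by construction.

**An invariant.** Consider a $\lambda$-contained plan from $x_0$. At each of its states, the current and all later positions $p$ satisfy
$$\omega(p-z)\le R+M. \tag{B.2}$$
At $x_0$ this follows from (2), and waiting preserves it. After $u=1$,
$$\omega(p-z')\le M-\beta\eta=\eta+(M-b\eta).$$
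After $u=0$, constraint (2) at the decision state gives $\omega(z'-p)\le\lambda\eta$, and hence
$$-\omega(p-z)\le\mu\eta-R=R+(\mu\eta-2R).$$
This proves (B.2). At the terminal state, (B.2) gives $M\ge0$. That state must therefore have $R\le\mu/2$.

**A recurrence.** Cut the plan at each decision with $u=1$. Number the segments backwards, and let $R_1,R_2,\dots$ be their values of $R$, so that $R_1\le\mu/2$. Let $j$ be the least index with $R_j=\Lambda$. It exists because the initial segment has $R=\Lambda$.

For $2\le i\le j$, let $M_i$ be the value of $M$ at the decision that ends segment $i$. Since $M$ never increases and ends nonnegative,
$$M_i\ge b\sum_{k=1}^{i-1}R_k.$$
Since $R_{i-1}<\Lambda$, the definition of $\eta$ gives $\mu R_{i-1}\ge M_i+2R_i-\gamma$. With $R_0:=1$, it follows that
$$2R_i=\mu R_{i-1}-b\sum_{k=1}^{i-1}R_k+\varepsilon_i,\qquad\varepsilon_i\le\gamma,\quad1\le i\le j.$$
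The sequence $(s_i)_{i\ge1}$ is the response of this linear recursion to the single forcing term $\mu R_0=\mu$ at index $1$. Superposition yields
$$R_i=s_i+\frac1\mu\sum_{k=1}^i\varepsilon_k\,s_{i-k+1},\qquad1\le i\le j. \tag{B.3}$$

**Contradiction.** The number $Q$ does not depend on $W$. Take any $W>m(Q+1)$. Each segment lasts at least $W$ steps, and $(m+1)W>mN$. A plan of length at most $mN$ therefore has $j\le m$.

*Case 1: $s_1,\dots,s_j>0$.* Then (B.3) and (B.1) give $R_j\le\Lambda_m+\gamma m\Lambda_m/\mu<\Lambda$. This contradicts $R_j=\Lambda$.

*Case 2: $i\le j$ is the first index with $s_i\le0$.* In (B.3), the coefficient of $s_i$ is $1+\varepsilon_1/\mu=2R_1/\mu>0$. The remaining terms involve only $s_1,\dots,s_{i-1}\in(0,\Lambda_m]$. Hence $R_i\le\gamma m\Lambda_m/\mu<1$. This contradicts $R_i\ge1$. $\square$

## C. Proof of Theorem 2

For $\lambda=\lambda^\star$, one has $\mu=2q^2$ and $\mu+2-b=4q$. Then (A.1) reads $s_{j+1}=2qs_j-q^2s_{j-1}$, with $s_0=1$ and $s_1=q^2$. Its solution is $s_j=(1+j(q-1))q^j\ge q^j$. Part (i) follows from Theorem 1(i).

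For (ii), it suffices to treat $2+\beta\le\lambda<\lambda^\star$. By Lemma 1, there is a first index $m$ with $s_m\le0$. Take $\Lambda>\Lambda_m(\lambda)$ and the system of Appendix B with $W=1$. Identity (B.3) holds for a $\lambda$-contained plan of any length. If $j<m$, Case 1 applies. If $j\ge m$, Case 2 applies with $i=m$. Hence no such plan exists. $\square$

## D. Proof of Proposition 1

The proof constructs a Lipschitz map $F$ within bounded distance of the identity. Its Jacobian determinant cannot be small everywhere, whereas nesting forces its singular values to decay.

The following inequality of Rotfel'd is used [14, Theorem IV.2.14]. For square matrices $A,A'$ of equal size,
$$\sum_i\sigma_i(A+A')^{1/2}\le\sum_i\sigma_i(A)^{1/2}+\sum_i\sigma_i(A')^{1/2}. \tag{D.1}$$

**Circumcenters.** Let $\zeta(z)$ be the center, and $\psi(z)\le\lambda^2$ the squared radius, of the smallest ball containing $E(z)$. The center is a convex combination of points of $E(z)$ on the boundary of that ball. Hence $\|\zeta(z)-z\|\le\lambda$. Averaging with the same coefficients gives, for every $y\in\mathbb R^n$,
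$$\max_{e\in E(z)}\|e-y\|^2\ge\psi(z)+\|\zeta(z)-y\|^2.$$
Apply this to the smaller of two nested sets, with $y$ the circumcenter of the larger. This yields
$$\|\zeta(z)-\zeta(z')\|^2\le|\psi(z)-\psi(z')|\qquad\text{if }\|z-z'\|\le2. \tag{D.2}$$

**Scales.** For $j\in\mathbb Z_+$, define
$$\alpha_j:=\min\{2^j,n\}\,2^{-j/2},\qquad S:=\sum_{j\ge0}\alpha_j^{1/3},\qquad\delta_j:=\frac{3\alpha_j^{1/3}}{4S}.$$
Splitting the sum according to whether $2^j\le n$ gives two geometric series. Therefore
$$S\le\frac{2n^{1/6}}{1-2^{-1/6}}<18.4\,n^{1/6}. \tag{D.3}$$
Set $\tau_0=1/4$ and $\tau_{j+1}=\tau_j+\delta_j$. Then $\tau_j<1$ for all $j$.

**Weights.** Bisect $[0,\lambda^2]$ repeatedly into disjoint intervals. Stop at a depth at which each interval contains at most one value of $\psi$. This gives a finite binary tree whose intervals at depth $j$ have length $\lambda^22^{-j}$. For an interval $I$ at depth $j$ and $y\in\Omega$, put
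$$Z_I:=\psi^{-1}(I),\qquad d_I(y):=\operatorname{dist}(y,Z_I),\qquad g_I(y):=\max\{0,\tau_j-d_I(y)\},$$
where $g_I=0$ if $Z_I$ is empty. Give the root the weight $1$. If $I$ has depth $j$ and children $I',I''$, set
$$w_{I'}:=w_I\,\frac{g_{I'}}{\max\{g_{I'}+g_{I''},\,\delta_j\}},$$
and define $w_{I''}$ symmetrically. All weights are Lipschitz.

If $w_I(y)>0$, then $\min\{d_{I'}(y),d_{I''}(y)\}=d_I(y)\le\tau_j$, so $g_{I'}(y)+g_{I''}(y)\ge\delta_j$. It follows that $w_{I'}+w_{I''}=w_I$. The weights at each depth thus sum to one.

**The map.** Let $I$ be a leaf and let $d_I(y)<1$. By (D.2), all $z\in Z_I$ with $\|z-y\|<1$ have the same circumcenter, denoted $\zeta_I(y)$. This function is locally constant on $\{d_I<1\}$, which is a neighborhood of the support of $w_I$. Hence
$$F:=\sum_{I\text{ leaf}}w_I\,\zeta_I$$
is Lipschitz on $\Omega$ and satisfies $\|F(y)-y\|\le\lambda+1$.

For $\|v\|\le9(\lambda+1)$, the map $y\mapsto v+y-F(y)$ sends $\Omega$ into itself. By Brouwer's theorem it has a fixed point, so $v\in F(\Omega)$. The area formula for Lipschitz maps [15] then gives
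$$\int_\Omega|\det DF|\ \ge\ \operatorname{vol}F(\Omega)\ \ge\ 0.9^n\operatorname{vol}\Omega. \tag{D.4}$$

**The Jacobian.** For almost every $y\in\Omega$, each finite $d_I$ is differentiable at $y$, and $d_I(y)$ differs from every $\tau_j$. Fix such an interior point, and call $I$ *active* if $w_I(y)>0$. The weights of inactive intervals vanish in a neighborhood of $y$.

For active $I$, let $F_I$ be the part of the sum defining $F$ that comes from leaves below $I$, divided by $w_I$. Then $F_I(y)$ is a convex combination of points $\zeta(z)$ with $z\in Z_I$ and $\|z-y\|<1$.

At an active leaf, $F_I$ is constant near $y$. If $I$ has only one active child $I'$, then $F_I=F_{I'}$ near $y$. If $I$ has depth $j$ and two active children, then near $y$,
$$F_I=v_IF_{I'}+(1-v_I)F_{I''},\qquad v_I:=\frac{g_{I'}}{g_{I'}+g_{I''}}.$$
The functions $g$ are $1$-Lipschitz, so $\|\nabla v_I\|\le1/\delta_j$. By (D.2), $\|F_{I'}-F_{I''}\|\le\lambda2^{-j/2}$.

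Differentiating recursively from the root gives
$$DF(y)=\sum_jA_j,\qquad A_j:=\sum_Iw_I\,(F_{I'}-F_{I''})\,\nabla v_I^{\top},$$
where $I$ ranges over the intervals at depth $j$ with two active children. The matrix $A_j$ has rank at most $\min\{2^j,n\}$. By the triangle inequality for the nuclear norm, its singular values sum to at most $\lambda2^{-j/2}/\delta_j$. The Cauchy–Schwarz inequality gives
$$\sum_i\sigma_i(A_j)^{1/2}\le(\lambda\alpha_j/\delta_j)^{1/2}.$$
The arithmetic–geometric mean inequality and (D.1) now yield
$$n\,|\det DF(y)|^{1/(2n)}\le\sum_j(\lambda\alpha_j/\delta_j)^{1/2}\le\big(\tfrac43\lambda S^3\big)^{1/2}.$$
Together with (D.4), this implies $0.9\,n^2\le\tfrac43\lambda S^3$. By (D.3),
$$\lambda\ge\frac{0.675}{18.4^3}\,n^{3/2}>10^{-4}n^{3/2}.\qquad\square$$

## E. Proof of Theorem 3

**Lower bound of order $n^{3/2}$.** Let $0<\lambda<10^{-4}n^{3/2}$, and choose $Z$ as in Proposition 1. Apply Lemma 2 to the unit balls centered at the points of $Z$. The resulting system has $\Lambda=2$. A $\lambda$-contained backup law would produce sets that contradict Proposition 1.

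**Lower bound $9$.** Let $\lambda<9$, and choose $\nu\in(0,8)$ with $\lambda<\nu+1$. Define
$$a_0=0,\qquad a_{k+1}=1+(1+a_k)^2/\nu.$$
Then $a_{k+1}-a_k\ge2-\nu/4>0$, so $a_k\to\infty$.

Consider balls with centers on a fixed line, identified with $\mathbb R$. Define $\mathcal F_0(B):=\{B\}$. For $B=\mathbb B(z,R)$, put $R':=(1+a_k)R/\nu$ and $B^\pm:=\mathbb B(z\pm(R+R'),R')$, and set
$$\mathcal F_{k+1}(B):=\mathcal F_k(B)\cup\mathcal F_k(B^+)\cup\mathcal F_k(B^-).$$

*Claim.* Suppose that (a) and (b) of Lemma 2 hold on a family of such balls containing $\mathcal F_k(B)$. Then $E(B)$ has a point $\ge z+a_kR$ and a point $\le z-a_kR$.

For $k=0$, this follows from (a). Assume the claim for $k$, and let the family contain $\mathcal F_{k+1}(B)$. Then $E(B)$ has a point whose distance from the center of $B^+$ is at least
$$(1+a_k)R+R'=(\nu+1)R'>\lambda R'.$$
Thus $E(B)\not\subseteq E(B^+)$. The balls $B$ and $B^+$ touch, so (b) gives $E(B^+)\subseteq E(B)$. By the claim for $B^+$, the set $E(B)$ has a point
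$$\ge z+R+(1+a_k)R'=z+a_{k+1}R.$$
The other side is symmetric, which proves the claim.

Choose $k$ with $a_k>\lambda$, and apply Lemma 2 to $\mathcal F_k(\mathbb B(0,1))$. The claim contradicts (a), so this system has no $\lambda$-contained backup law.

**Upper bound.** A *certificate* of $x\in\mathcal D$ is a triple $(k,z,h)$, with $k\in\mathbb Z_+$, $z\in\mathbb R^n$, and $h\le N$, together with a plan of length $h$ from $x$ whose positions lie in $\mathbb B(z,2^k)$. Its *score* is
$$\big(k,\ -\operatorname{rk}(z/2^{k+1}),\ h\big).$$
For each $x$, select a certificate with lexicographically least score. Assumption 1 and $\rho\ge1$ show that one exists and that it satisfies $2^k<2\rho(x)$. Let $\kappa(x)$ be the first input of its plan, or a holding input if $h=0$.

If $h\ge1$, the successor lies in $\mathcal D$ and has the certificate $(k,z,h-1)$. The selected score therefore decreases strictly until $h=0$, so $\kappa$ is a backup law.

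Split a closed-loop trajectory into phases of constant $k$. Within a phase, $\operatorname{rk}(z/2^{k+1})$ does not decrease. Two consecutive selected balls both contain the successor position, so consecutive points $z/2^{k+1}$ are at distance at most $1$. By Lemma 3, all positions of the phase, and the first position of the next phase, lie within
$$2^{k+1}\big(1+(3n+2)\sqrt n\big)\le12\cdot2^kn^{3/2}$$
of the first position of the phase.

Let $k_0$ be the value of $k$ at the initial state $x$. Summing over $k\le k_0$ shows that the trajectory stays within $24\cdot2^{k_0}n^{3/2}\le48n^{3/2}\rho(x)$ of $Cx$. Every tail is itself a closed-loop trajectory, so $\kappa$ is $48n^{3/2}$-contained. $\square$

## F. Proof of Corollary 1

Take the plan from Theorem 1(i), and extend it to length $N_{\mathrm c}$ by holding its equilibrium. It satisfies the initialization, dynamics, state, input, obstacle, and terminal-equilibrium constraints. Constraint (15m) of [1] is (2). Constraints (15k) and (15l) follow from (2) with $k=0$. Constraint (15n) holds when the initial bound is at least the contingency cost of this plan. $\square$

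## G. Proof of Corollary 2

Let $\lambda\ge\lambda^\star$, and let the agent follow a $\lambda^\star$-contained plan. From any time $t$ onward, its body stays in $\Gamma^\lambda(x(t))$. It therefore avoids every newcomer admitted at time $t$.

Let $\lambda<\lambda^\star$, and take the system of Appendix C with its finite set $P$ of positions. Every input sequence from $x_0$ reaches an equilibrium and violates (2). Let $\Delta$ be the least positive number among
$$\|p-p'\|\quad\text{and}\quad\|p-c(x)\|-\lambda\rho(x),\qquad p,p'\in P,\ x\in\mathcal X.$$
Scale all positions, centers, and margins so that $\Delta>r+2R_{\mathrm{new}}$.

At each time $t$, place a newcomer at every unoccupied $p\in P$ with $\|p-c(x(t))\|>\lambda\rho(x(t))$. The choice of $\Delta$ makes these joins admissible. Whatever the controller does, (2) fails for some $k\le l$. At time $l$, the agent then occupies the position of a newcomer that joined by time $k$. $\square$
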